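\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\viol}{viol}
\newtheorem{thm}{Theorem}
\newtheorem{prob}{Problem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}
\newcommand{\step}[1]{\smallskip\noindent\textbf{Step (#1).} }

\begin{document}

\title{Convergence, sharp rates and covector mapping for Bernstein approximation of optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known consistency theorems for Bernstein direct methods assume that the discrete solutions converge uniformly to a continuous limit, and they give no error bound. This paper replaces that assumption by bounds on the Bernstein coefficients, which can be imposed in the nonlinear program.

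We show that a bound is necessary for the method with equidistant nodes: the method is consistent for all problems if and only if the bound grows subexponentially in the order $N$. With a fixed bound, it converges for control-affine problems that are convex in the control, with no regularity of the optimal control. With a bound on the coefficients of the derivative, the optimal value of a smooth calm problem is approximated with the sharp order $1/N$, for Lipschitz and for bang-bang controls. Finally, we prove a Covector Mapping Theorem for the exact multipliers of the nonlinear program. It covers control-affine problems with pure state constraints and discontinuous costates, and assumes neither convergence nor closure conditions.
\end{abstract}

\section{Introduction}

Direct methods replace an optimal control problem by a nonlinear program (NLP). Bernstein polynomials are attractive for this purpose because bounds on their coefficients hold along the whole curve. One then has to show that the solutions and multipliers of the NLP approach those of the original problem.

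Cichella, Kaminer, Walton, Hovakimyan and Pascoal \cite{source} introduced a Bernstein method in which the constraints are imposed at equidistant nodes and relaxed in the manner of Polak \cite{polak}. Their consistency theorem \cite[Theorem 2]{source} asserts that \emph{if} the discrete solutions converge uniformly to a $\mathcal C^1$ state and a continuous control, then the limit is optimal. Their Covector Mapping Theorem assumes in addition that the multipliers converge and satisfy closure conditions. The theory was continued in \cite{tac,machines} and extended to composite polynomials in \cite{maclin}.

The most recent analysis \cite{new} imposes the constraints on the coefficients and dispenses with closure conditions. It still assumes convergence of the control polygons and a continuous control, and it excludes pure state constraints. Its multipliers solve a relaxed system, which is not the Karush--Kuhn--Tucker (KKT) system of the relaxed NLP \cite[Remark 5]{new}.

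More is known for other discretizations. Local error bounds under coercivity hold for Euler's method \cite{dh} and for Gauss collocation \cite{hager}. Conditional results for pseudospectral methods appear in \cite{gong}. Kang \cite{kang} obtained rates for feedback linearizable systems by adding bounds to the pseudospectral NLP, and we borrow this idea. The pseudospectral arguments rely on Gaussian quadrature. On equidistant nodes, in contrast, a polynomial can be exponentially larger than its samples \cite{cr}. Adcock and Shadrin \cite{as} showed that a second, weak bound can restore stability on an oversampled equidistant grid. Our main tool is an inequality of this kind for Bernstein coefficients, without oversampling.

The present article proves the following results.
\begin{enumerate}
\item If the state coefficients are bounded by $R_N$, consistency holds for all problems exactly when $\log R_N=o(N)$ (Theorem \ref{t:cons}). In particular, \cite[Theorem 2]{source}, which has no bound, is false as stated.
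\item With a fixed bound, convergence becomes a conclusion (Theorem \ref{t:conv}). The optimal value has error $O(1/N)$ without any second order condition (Corollary \ref{c:rate}), and this order is sharp.
\item For control-affine problems with state constraints, every sequence of exact stationary points of the NLP has a subsequence that converges, with its multipliers, to an extremal of the maximum principle (Theorem \ref{t:cov}).
\item Convergence, the rate and the covector mapping also hold for the formulation of \cite{tac,new} with bounded coefficients (Theorem \ref{t:coef}).
\end{enumerate}

Section \ref{s:not} collects notation and the sampling inequalities. Sections \ref{s:prob} and \ref{s:disc} state the continuous and discrete problems, and Section \ref{s:primal} analyzes the discrete solutions. Section \ref{s:kkt} gives the optimality conditions, and Section \ref{s:dual} proves convergence of the multipliers. Section \ref{s:ex} shows that the rates are sharp, and Section \ref{s:end} concludes.

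\section{Notation and mathematical background}\label{s:not}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{L^1}$ and $\|\cdot\|_\infty$ for norms of functions on $[0,1]$, and $W_u$ for the modulus of continuity of $u$. Constants $C$ do not depend on $N$ or on the discrete point considered. Statements about the discrete problems are meant for sufficiently large $N$.

\subsection{Bernstein polynomials}

Let $b_{k,N}(t)=\binom Nk t^k(1-t)^{N-k}$, $t_j=j/N$, $w=1/(N+1)$ and $B_N\phi=\sum_k\phi(t_k)b_{k,N}$. For $p=\sum_k\bar p_kb_{k,N}$ put $|p|_N=\max_k\|\bar p_k\|$. The following facts are classical \cite{lorentz}.

Degree elevation replaces coefficients by convex combinations of them. Likewise, the coefficients of $\sum_{k,l}c_{kl}b_{k,m}b_{l,m}$ are convex combinations of the $c_{kl}$. The derivative $\dot p$ has coefficients $N(\bar p_{k+1}-\bar p_k)$ in order $N-1$. Moreover, $\int_0^1b_{k,N}=w$ and
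\begin{gather}
p(t)=\sum_{k<N}\big[(1-t)\bar p_k+t\bar p_{k+1}\big]b_{k,N-1}(t),\label{e:rec}\\
t(1-t)\dot b_{k,N}=(k-Nt)b_{k,N},\qquad \sum_k(k-Nt)^2b_{k,N}=Nt(1-t).\label{e:id}
\end{gather}
It follows that on $[0,1]$
\begin{equation}\label{e:der}
\|p^{(l)}\|\le(2N)^l|p|_N,\qquad \sqrt{t(1-t)}\,\|\dot p\|\le\sqrt N|p|_N,\qquad t(1-t)\|\ddot p\|\le4N|p|_N .
\end{equation}
For the third bound, use the first when $t(1-t)\le1/N$. Otherwise use $t(1-t)\sum_k|\ddot b_{k,N}|\le2N+\sqrt{N/(t(1-t))}$, which follows from \eqref{e:id}.

Let $\hat p(t)$ be the value of $p$ at the node nearest to $t$. Then $\int_0^{t_j}\hat p$ is a trapezoidal sum, and
\begin{equation}\label{e:hat}
\|p-\hat p\|_{L^1}\le N^{-1}\|\dot p\|_{L^1}\le\pi N^{-1/2}|p|_N .
\end{equation}

\subsection{Sampling at equidistant nodes}

The next two lemmas are proved in Appendix \ref{a:samp}. Their constants are absolute.

\begin{lem}\label{l:samp}
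There is $\theta\in(0,1)$ with the following property. If $|p|_N\le D$ and $\max_j\|p(t_j)\|\le M$, where $\ee^{-N}D\le M\le D$, then
\[
\|p\|_\infty+N\max_j\Big\|\int_0^{t_j}(p-\hat p)\Big\|\le CM^\theta D^{1-\theta}.
\]
\end{lem}

Taking $M=D$ gives in particular
\begin{equation}\label{e:quad}
w\sum_jp(t_j)=\int_0^1p+O(|p|_N/N).
\end{equation}

\begin{lem}\label{l:int}
For $0<k<N$,
\[
\Big\|N\int_0^1p\,b_{k,N}-\sum_jp(t_j)b_{k,N}(t_j)\Big\|\le C\,3^{-\min(k,N-k)}|p|_N .
\]
\end{lem}

\section{Problem formulation}\label{s:prob}

\begin{prob}[Problem $P$]
Over absolutely continuous $x:[0,1]\to\IR^{n_x}$ and measurable $u:[0,1]\to U\subset\IR^{n_u}$, minimize
\[
I(x,u)=E(x(0),x(1))+\int_0^1F(x,u)\,dt
\]
subject to $\dot x=f(x,u)$ and $h(x,u)\le0$ almost everywhere, and $e(x(0),x(1))=0$.
\end{prob}

The next assumption is in force throughout.

\begin{asm}\label{a:main}
$U$ is compact and convex, and $E,F,f,e,h$ are locally Lipschitz. There is $c>0$ such that $\|f(x,u)\|\le c(1+\|x\|)$ for $u\in U$, and such that $\|a\|<c$ whenever $e(a,b)=0$ and $h(a,v)\le\mathbf 1$ for some $b$ and some $v\in U$. Problem $P$ has an optimal solution $(x^*,u^*)$, with value $V$.
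\end{asm}

Every problem admitted in \cite{source} can be put in this form without changing its value: take for $U$ a large ball, and append to $h$ a bound on $\|x\|^2$ that is inactive along $x^*$.

A \emph{trajectory} is a pair $(x,u)$ with $u(t)\in U$, $\dot x=f(x,u)$ and $\|x(0)\|\le c$. Its constraint violation $\viol(x,u)$ is the least $\sigma\ge0$ such that $|e_i(x(0),x(1))|\le\sigma$ and $h_i(x,u)\le\sigma$ a.e., for all $i$. By Gronwall's inequality, all trajectories satisfy $\|x\|_\infty\le r_0$ for some $r_0$. Set
\[
R_*=c+1+\max\{\|f(x,u)\|:\|x\|\le r_0+1,\ u\in U\}.
\]
The following conditions are used only where stated.
\begin{itemize}
\item[(S)] $E,F,f,e,h$ have locally Lipschitz first derivatives.
\item[(A)] $f(x,u)=f_0(x)+G(x)u$, and $F$ and the $h_i$ are convex in $u$.
\item[(C)] There is $\kappa$ such that $I+\kappa\viol\ge V$ on all trajectories.
\end{itemize}
Condition (C) is calmness \cite{clarke}, and Lemma \ref{l:calm} gives a criterion for it. We say that pairs \emph{converge weakly} if the states converge uniformly and the controls converge weakly$^*$ in $L^\infty$. Under (A), it is standard that the set of trajectories is sequentially compact for this convergence, and that $I$ and $\viol$ are lower semicontinuous on it.

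\section{Bernstein approximation of Problem $P$}\label{s:disc}

Let $x_N=\sum_k\bar x_kb_{k,N}$, $u_N=\sum_k\bar u_kb_{k,N}$ and $d_k=N(\bar x_{k+1}-\bar x_k)$. Let $\delta_N\in(0,1]$ be the relaxation bound.

\begin{prob}[Problems $P_N(R)$ and $P_N'(R)$]
Minimize
\[
I_N=E(\bar x_0,\bar x_N)+w\sum_{j=0}^NF(x_N(t_j),u_N(t_j))
\]
subject to $e(\bar x_0,\bar x_N)=0$ and, for $j=0,\dots,N$,
\[
\|\dot x_N(t_j)-f(x_N(t_j),u_N(t_j))\|\le\delta_N,\qquad h(x_N(t_j),u_N(t_j))\le\delta_N\mathbf 1,\qquad \bar u_j\in U.
\]
In $P_N(R)$ we also require $\|\bar x_k\|\le R$ for all $k$. In $P_N'(R)$ we require instead $\|d_k\|\le R$ for all $k$.
\end{prob}

Apart from the bounds on the coefficients, this is the NLP of \cite{source}. With the same proviso, the next problem is the NLP of \cite{tac,new}.

\begin{prob}[Problem $Q_N(R)$]
In $P_N'(R)$, replace $x_N(t_j)$, $u_N(t_j)$ and $\dot x_N(t_j)$ by $\bar x_j$, $\bar u_j$ and $\tilde d_j=t_jd_{j-1}+(1-t_j)d_j$, respectively. Impose $h\le0$ without relaxation.
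\end{prob}

For finite $R$ the feasible sets are compact, so each problem has an optimal solution whenever it is feasible. We write $V_N$ for the optimal value of the problem under discussion.

\section{Feasibility, consistency and convergence}\label{s:primal}

We address three questions: how small $\delta_N$ may be, which bounds make limits optimal, and whether and how fast the solutions converge.

\begin{thm}[Feasibility]\label{t:feas}
Let $(x,u)$ be feasible for $P$, and define $\eta_N$ by any case that applies:
\begin{itemize}
\item[(a)] $\eta_N=N^{-1/2}+W_u(N^{-1/2})$, if $u$ is continuous;
\item[(b)] $\eta_N=(N^{-1/2}+W_u(N^{-1/2}))^2$, if $u$ is continuous and (S) holds;
\item[(c)] $\eta_N=N^{-1/2}$, if (A) holds;
\item[(d)] $\eta_N=N^{-1}$, if (A) and (S) hold, $u$ has bounded variation, and for some $L$ each $h_i+L\|x\|^2$ is convex on $\{\|x\|\le r_0\}\times U$.
\end{itemize}
There is $C_P>0$ such that, for $\delta_N\ge C_P\eta_N$ and $R\ge R_*$, Problems $P_N(R)$ and $P_N'(R)$ have a feasible point with $I_N\le I(x,u)+C_P\eta_N$.
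\end{thm}

The condition on $h$ in (d) holds for convex constraints and for all smooth pure state constraints, including obstacle avoidance.

\medskip
\pf
\step1 For $m\le N$ and $t\in[0,1]$, let $s,s'$ be independent random points with density $m\,b_{k,m-1}(t)$ on $[k/m,(k+1)/m)$, $0\le k<m$. Write $\IE_t$ for expectation. Then $t\mapsto\IE_t\phi(s)$ is the Kantorovich polynomial of $\phi$. Its coefficients are averages of $\phi$, and its integral is $\int_0^1\phi$. By \eqref{e:rec}, \eqref{e:id} and the Lipschitz continuity of $x$,
\begin{equation}\label{e:kant}
\IE_t(s-s')^2\le\frac2m,\qquad \frac{d}{dt}B_mx=\IE_t\dot x(s),\qquad \|B_mx(t)-\IE_tx(s)\|\le\frac Cm .
\end{equation}
Put $z=(x,u)$ and $u_N(t)=\IE_tu(s)$. The coefficients of $u_N$ lie in $U$.

\step2 In cases (a)--(c), take $m=N$ and $x_N=B_Nx$. The end points are exact and the bounds on the coefficients hold. We claim that, for $\Phi$ equal to $\pm f_i$, $h_i$ or $F$,
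\begin{equation}\label{e:jen}
\Phi(\IE_tz(s))\le\IE_t\Phi(z(s))+C\eta_N .
\end{equation}
If $u$ is continuous, the inequality $W_u(\tau)\le(1+\sqrt N\tau)W_u(N^{-1/2})$ shows that $z(s)$ has variance at most $C(N^{-1/2}+W_u(N^{-1/2}))^2$. Case (a) then follows from the Lipschitz bound on $\Phi$. Case (b) follows by Taylor expansion at $\IE_tz(s)$, since the linear term has mean zero. In case (c), apply Jensen's inequality in $u$ and then the Lipschitz bound in $x$.

By \eqref{e:kant} and \eqref{e:jen}, the dynamics and the path constraints hold up to $C\eta_N$. The cost bound follows from \eqref{e:quad} applied to $\IE_tF(z(s))$.

\step3 In case (d), take $m=\lfloor N/2\rfloor$. For $\Phi=f$ or $F$ let
\[
\Delta_\Phi(t)=\IE_t\Phi(x(s),u(s'))-\IE_t\Phi(x(s),u(s)).
\]
Let $v(s)$ be the variation of $u$ on $[0,s]$. Symmetrizing in $s,s'$ and using (S), we find
\[
\|\Delta_\Phi(t)\|\le C\,\IE_t\big[|s-s'|\,\|u(s)-u(s')\|\big]\le 2C\operatorname{Cov}_t(s,v(s)).
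\]
On the $k$th cell, $s-\IE_ts=(k-(m-1)t)/m+O(1/m)$. By \eqref{e:id}, the covariance therefore equals $m^{-1}t(1-t)\frac d{dt}\IE_tv(s)+O(1/m)$. Since $\IE_tv(s)$ is bounded and nondecreasing in $t$, we obtain $\|\Delta_\Phi\|_{L^1}\le C/N$.

The polynomial $q(t)=\IE_tf(x(s),u(s'))$ has order $2m-2<N$, and its coefficients have norm at most $R_*-c-1$. Define
\[
x_N(t)=x(0)+\int_0^tq-t\int_0^1\Delta_f=B_mx(t)+\int_0^t\Delta_f-t\int_0^1\Delta_f .
\]
The end points are exact, the bounds on the coefficients hold, and $x_N(t)=\IE_tx(s)+O(1/N)$. Taylor expansion in $x$, followed by (A), gives
\begin{align*}
f(x_N,u_N)&=\IE_tf(x(s),u_N(t))+O(1/N)=q+O(1/N)=\dot x_N+O(1/N),\\
F(x_N,u_N)&\le\IE_tF(x(s),u(s'))+C/N .
\end{align*}
The cost bound follows from \eqref{e:quad} and the estimate for $\Delta_F$. Finally, Jensen's inequality for $h_i+L\|x\|^2$ gives $h_i(x_N,u_N)\le C/N$.
\epf

We call $\delta_N$ \emph{admissible} if $\delta_N\to0$ and $\delta_N\ge C_P\eta_N$, where $C_P$ and $\eta_N$ belong to $(x^*,u^*)$. Under (A), every $\delta_N\to0$ with $\sqrt N\delta_N\to\infty$ is admissible, so no knowledge of the solution is needed.

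\begin{thm}[Consistency threshold]\label{t:cons}
Let $R_*\le R_N\le\infty$.
\begin{itemize}
\item[(i)] Suppose that $\log R_N=o(N)$ and that $\delta_N$ is admissible. Let $(x_N,u_N)$ be optimal for $P_N(R_N)$. If $x_N\to x$ uniformly and $u_N\to u$ in $L^1$ along a subsequence, then $(x,u)$ is optimal for $P$.
\item[(ii)] Suppose that $\limsup N^{-1}\log R_N>0$. There is a problem satisfying (S), (A) and (C) with the following property. Whenever $\delta_N\ge N^{-l}$ for some fixed $l$, there are optimal solutions of $P_N(R_N)$ that converge uniformly, along a subsequence, to a smooth pair violating the dynamics. If $R_N=\infty$, the whole sequence converges.
\end{itemize}
\end{thm}

\pf (i) Let $\phi$ be smooth with support in $[a,1-a]$, $a>0$, and put $\phi_N=B_N\phi$. Then $\phi_N\to\phi$ in $\mathcal C^1$, and $\phi_N$ vanishes at $0$ and $1$. Since $|\dot x_N|_N\le2NR_N$, Lemma \ref{l:int} gives
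\[
-\int_0^1x_N\dot\phi_N=\int_0^1\dot x_N\phi_N=\frac1N\sum_j\dot x_N(t_j)\phi_N(t_j)+O(NR_N3^{-aN})=\int_0^1f(\hat x_N,\hat u_N)\hat\phi_N+o(1).
\]
We have $\hat x_N\to x$ uniformly, and $\hat u_N\to u$ in $L^1$ by \eqref{e:hat}. Hence $\dot x=f(x,u)$ in the sense of distributions, and so $x$ is a Lipschitz solution. The other constraints pass to the limit, and $I(x,u)=\lim V_N\le V$ by Theorem \ref{t:feas}.

(ii) Consider the scalar problem
\[
\dot x=1,\qquad x(0)=0,\qquad E=\sqrt{1+x(1)^2},\qquad F=0,\qquad h=-1,\qquad U=[-1,1].
\]
Its value is $\sqrt2$. Choose $a\in(0,1/2]$ such that $R_N\ge\ee^{2aN}$ along a subsequence. Choose a smooth $\phi$ supported in $(0,(a/4\pi)^2)$ with $\int\phi=1$. The function $\psi_N(t)=\phi(t)(1-\cos2\pi Nt)$ vanishes at every node.

Put $t=\sin^2(\omega/2)$ and expand $\psi_N=\sum_kc_k\cos k\omega$. The $c_k$ are uniformly bounded. On the support of $\phi$ we have $|\frac d{d\omega}2\pi Nt|\le2\pi N\sqrt t\le aN/2$. Thus, for $k>aN$, the functions $\omega\pm2\pi Nt/k$ have derivative at least $1/2$ there, and their derivatives of each order are bounded uniformly in $k$ and $N$. Repeated integration by parts gives $|c_k|\le C_lk^{-l}$ for $k>aN$ and every $l$. Hence $q_N=\sum_{k\le aN}c_k\cos k\omega$ satisfies $\|q_N-\psi_N\|_\infty=O(N^{-l})$ for every $l$. Moreover,
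\[
\cos k\omega=\sum_j(-1)^j\binom{2k}{2j}t^j(1-t)^{k-j},
\]
so $q_N$ is a polynomial in $t$ of degree at most $aN$, with $|q_N|_{N-1}\le C4^{aN}$.

Since $\int_0^tq_N\to\int_0^t\phi$ uniformly, we may define
\[
x_N(t)=t-\int_0^tq_N\Big/\int_0^1q_N,\qquad u_N=0 .
\]
Along the subsequence, $|x_N|_N\le C4^{aN}\le R_N$ and $|\dot x_N(t_j)-1|\le\delta_N$. Also $x_N(1)=0$, so this pair has cost $1$ and is optimal. Its uniform limit has state $t-\int_0^t\phi$, which does not solve $\dot x=1$.
\epf

\begin{rem}
The problem in (ii) meets the hypotheses of \cite[Theorem 2]{source}, with either of the relaxation bounds prescribed there. Step (1) of the proof in \cite{source} uses convergence of $\dot x_N$ at the nodes to the derivative of the limit. This does not follow from uniform convergence of $x_N$.
\end{rem}

\begin{thm}[Convergence]\label{t:conv}
Fix a finite $R\ge R_*$ and let $\delta_N\to0$. Consider $P_N(R)$ with $\epsilon_N=\delta_N+N^{-\theta}$, or $P_N'(R)$ with $\epsilon_N=\delta_N+N^{-1}$.
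\begin{itemize}
\item[(i)] For every feasible point $(x_N,u_N)$, the trajectory $(y_N,\hat u_N)$ with $y_N(0)=x_N(0)$ satisfies
\[
\|x_N-y_N\|_\infty+\viol(y_N,\hat u_N)+|I_N-I(y_N,\hat u_N)|\le C\epsilon_N .
\]
\end{itemize}
Suppose further that $\delta_N$ is admissible and that $(x_N,u_N)$ is optimal.
\begin{itemize}
\item[(ii)] Under (A), $V_N\to V$, and every subsequence of $(x_N,u_N)$ has a further subsequence converging weakly to an optimal solution of $P$.
\item[(iii)] Under (C), $-C\epsilon_N\le V_N-V\le C_P\eta_N$.
\item[(iv)] If, for some $\kappa>0$, all trajectories satisfy
\begin{equation}\label{e:grow}
I(x,u)+\kappa\viol(x,u)\ge V+\kappa^{-1}\big(\|x(0)-x^*(0)\|+\|u-u^*\|_{L^1}\big)^2,
\end{equation}
then $\|x_N-x^*\|_\infty+\|u_N-u^*\|_{L^1}\le C\sqrt{\epsilon_N}$.
\end{itemize}
\end{thm}

\pf (i) In both problems $\|x_N\|_\infty\le c+R$, so the values $\dot x_N(t_j)$ are bounded by a constant $M$. Apply Lemma \ref{l:samp} to $\dot x_N$, with this $M$ and $D=2NR$ for $P_N(R)$, and with $M=D=R$ for $P_N'(R)$. This gives $\|x_N-\hat x_N\|_\infty\le C\epsilon_N$ and
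\[
x_N(t_j)-x_N(0)=\int_0^{t_j}f(\hat x_N,\hat u_N)+O(\epsilon_N).
\]
Therefore $x_N(t)=x_N(0)+\int_0^tf(x_N,\hat u_N)+O(\epsilon_N)$ for all $t$. Gronwall's inequality bounds $x_N-y_N$, and hence $\hat x_N-y_N$, by $C\epsilon_N$. The remaining bounds follow by Lipschitz continuity, because $h(\hat x_N,\hat u_N)\le\delta_N\mathbf1$ and the sum in $I_N$ equals $\int_0^1F(\hat x_N,\hat u_N)+O(1/N)$.

(ii) Take a weakly convergent subsequence of $(y_N,\hat u_N)$, with limit $(x,u)$. By (i) and \eqref{e:hat}, $(x_N,u_N)$ has the same limit. Lower semicontinuity gives $\viol(x,u)=0$ and $V\le I(x,u)\le\liminf V_N$. Theorem \ref{t:feas} gives $\limsup V_N\le V$.

(iii) The upper bound is Theorem \ref{t:feas}. For the lower bound, apply (C) to $(y_N,\hat u_N)$ and use (i).

(iv) At $(y_N,\hat u_N)$, the left side of \eqref{e:grow} is at most $V+C\epsilon_N$. Conclude by Gronwall's inequality, (i) and \eqref{e:hat}.
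\epf

\begin{cor}[First order convergence]\label{c:rate}
Assume (S) and (C). Suppose that $u^*$ is Lipschitz, or that case (d) of Theorem \ref{t:feas} applies to $(x^*,u^*)$. Then for every sufficiently large constant $K$, Problem $P_N'(R)$ with $R\ge R_*$ and $\delta_N=K/N$ satisfies $|V_N-V|\le C/N$.
\end{cor}

\pf Use Theorem \ref{t:conv}(iii) with case (b) or (d).
\epf

\section{Costate estimation for Problem $P$}\label{s:kkt}

In this section and the next we add the following assumption.

\begin{asm}\label{a:dual}
Conditions (S) and (A) hold, $h$ depends only on $x$, and $R\ge R_*$ is fixed and finite.
\end{asm}

\subsection{First order optimality conditions}

Let $\mathcal H(x,u,\lambda)=\alpha F(x,u)+\lambda\cdot f(x,u)$. Let $\ell^0$ and $\ell^1$ be the gradients of $\alpha E+\nu\cdot e$ with respect to $x(0)$ and $x(1)$. For a vector $\mu$ of nonnegative measures on $[0,1]$, let $\|\mu\|$ be the sum of their masses.

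\begin{prob}[Problem $P_\lambda$]
Find a feasible pair $(x,u)$, a function $\lambda$ of bounded variation, and multipliers $\alpha\ge0$, $\nu$, $\mu\ge0$ with $\alpha+\|\nu\|+\|\mu\|=1$, such that
\begin{gather}
\lambda(t)=\ell^1+\int_t^1\mathcal H_x\,ds+\int_{(t,1]}h_x^\top d\mu,\qquad
\ell^0+\ell^1+\int_0^1\mathcal H_x\,ds+\int_{[0,1]}h_x^\top d\mu=0,\label{e:adj}\\
\mathcal H(x(t),u(t),\lambda(t))=\min_{v\in U}\mathcal H(x(t),v,\lambda(t))\ \text{ a.e.},\qquad \int_{[0,1]}h(x)\cdot d\mu=0.\label{e:min}
\end{gather}
\end{prob}

This is the maximum principle with state constraints \cite[Chapter 9]{vinter}. The costate may jump at the atoms of $\mu$. The next lemma is a form of the classical fact that normality implies calmness \cite{clarke}, and is proved in Appendix \ref{a:calm}.

\begin{lem}\label{l:calm}
If $\alpha>0$ in every solution of $P_\lambda$ whose pair $(x,u)$ is optimal, then (C) holds.
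\end{lem}

\subsection{KKT conditions of Problem $P_N'(R)$}

Put $r_j=f(x_N(t_j),u_N(t_j))-\dot x_N(t_j)$ and
\[
\mathcal L_N=\alpha_NI_N+\nu_N\cdot e(\bar x_0,\bar x_N)+\sum_j\bar\lambda_j\cdot r_j+\sum_j\bar\mu_j\cdot h(x_N(t_j)).
\]
A \emph{stationary point} is a feasible point, together with multipliers $\alpha_N\ge0$, $\nu_N$, $\bar\lambda_j$, $\bar\mu_j\ge0$ that are not all zero, satisfying two conditions. The first is complementarity:
\begin{equation}\label{e:comp}
\bar\lambda_j\cdot r_j=\delta_N\|\bar\lambda_j\|,\qquad \bar\mu_j\cdot\big(h(x_N(t_j))-\delta_N\mathbf1\big)=0 .
\end{equation}
The second is that $\mathcal L_N$, as a function of $(\bar x_0,(d_k),(\bar u_k))$, has nonnegative derivative towards every point of the convex set $\{\|d_k\|\le R,\ \bar u_k\in U\}$.

These are the exact Fritz John conditions, which hold at every local minimizer. For $\alpha_N=1$ they are the KKT conditions. Stationary points of $Q_N(R)$ are defined by making the same replacements as in its statement.

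The multiplier $\bar\lambda_j$ vanishes wherever $\|r_j\|<\delta_N$, so we average these multipliers. The \emph{covector mapping} is
\begin{equation}\label{e:map}
\lambda_N(t)=N\sum_{k=0}^{N-1}\Big(\sum_{j=0}^Nb_{k,N-1}(t_j)\bar\lambda_j\Big)b_{k,N-1}(t),\qquad
\mu_N=\text{the measure with mass $\bar\mu_j$ at $t_j$}.
\end{equation}

\section{Convergence of the multipliers}\label{s:dual}

Let $\rho_N=N^{-1}$ if $G$ is constant, and $\rho_N=N^{-1/2}$ otherwise.

\begin{thm}[Covector Mapping Theorem]\label{t:cov}
Let $\delta_N\to0$ and $\delta_N/\rho_N\to\infty$, and take any sequence of stationary points of $P_N'(R)$. Then $\alpha_N+\|\nu_N\|+\|\mu_N\|>0$ for large $N$. Scale this sum to $1$. Every subsequence has a further subsequence along which
\[
(x_N,u_N)\to(x,u)\text{ weakly},\quad \lambda_N\to\lambda\text{ in }L^1,\quad \mu_N\to\mu\text{ weakly}^*,\quad (\alpha_N,\nu_N)\to(\alpha,\nu),
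\]
and the limit solves Problem $P_\lambda$.
\end{thm}

\pf For the proof, scale the multipliers so that
\begin{equation}\label{e:norm}
\alpha_N+\|\nu_N\|+\|\mu_N\|+\sum_j\|\bar\lambda_j\|=1.
\end{equation}
Write $n=N-1$ and $b_k=b_{k,n}$. The main task is to exclude oscillating $\bar\lambda_j$ that carry all the mass in \eqref{e:norm}. Inequality \eqref{e:key} below does this.

\step1 We first approximate composite functions by polynomials of order $n$. Let $\tilde u_k=(1-k/n)\bar u_k+(k/n)\bar u_{k+1}\in U$. By \eqref{e:rec}--\eqref{e:der},
\[
\sum_k\tilde u_kb_k-u_N=\frac{t(1-t)}{nN}\ddot u_N=O(1/N),\qquad \sum_{k\le n}\bar x_kb_k-x_N=O(1/N).
\]
Since $\|d_k\|\le R$, we also have $\sum_k(|t_k-t|^2+\|\bar x_k-x_N(t)\|^2)b_k(t)\le C/N$. Hence, if $\Phi(t,x,u)$ is locally Lipschitz and affine in $u$,
\begin{equation}\label{e:rep}
\Phi_N(t):=\sum_k\Phi(t_k,\bar x_k,\tilde u_k)b_k(t)=\Phi(t,x_N(t),u_N(t))+O(N^{-1/2})
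\end{equation}
uniformly in $t$. For $\Phi=f$ the error is $O(\rho_N)$; when $G$ is constant, this follows by Taylor expansion of $f_0$ at $x_N(t)$.

Theorem \ref{t:conv}(i) and the bound $\|\bar x_k-x_N(t_k)\|\le RN^{-1/2}$ give $\|\bar x_k\|\le r_0+1$. Thus $\bar f_k=f(\bar x_k,\tilde u_k)$ satisfies $\|\bar f_k\|\le R-1$.

\step2 Let $\ell^0_N,\ell^1_N$ be the gradients of $\alpha_NE+\nu_N\cdot e$ at $(\bar x_0,\bar x_N)$. With derivatives evaluated at $(x_N(t_j),u_N(t_j))$, define
\[
a_j=\alpha_NwF_x+f_x^\top\bar\lambda_j+h_x^\top\bar\mu_j,\qquad p_N(t)=\ell_N^1+\sum_{t_j>t}a_j .
\]
By \eqref{e:norm}, $\sum_j\|a_j\|\le C$. So $p_N$ is bounded and has bounded variation, uniformly in $N$. Since $x_N(t)=\bar x_0+\sum_kd_k\int_0^tb_k$, stationarity in $\bar x_0$ and $d_k$ reads
\begin{equation}\label{e:stat}
\ell_N^0+\ell_N^1+\sum_ja_j=0,\qquad g_k\cdot d_k=-R\|g_k\|,\quad\text{where } g_k=\int_0^1p_Nb_k-\sum_jb_k(t_j)\bar\lambda_j .
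\end{equation}
The polynomial $q_N=\sum_k(\bar f_k-d_k)b_k$ has bounded coefficients, and $q_N(t_j)=r_j+O(\rho_N)$ by Step (1). Because $\|\bar f_k\|\le R-1$,
\[
\sum_k\|g_k\|\le\sum_kg_k\cdot(\bar f_k-d_k)=\int_0^1p_N\cdot q_N-\sum_j\bar\lambda_j\cdot q_N(t_j).
\]
By \eqref{e:comp}, the last sum is at least $\delta_N\sum_j\|\bar\lambda_j\|-C\rho_N$. The integral equals $\ell_N^1\cdot\int_0^1q_N+\sum_ja_j\cdot\int_0^{t_j}q_N$. By Lemma \ref{l:samp}, replacing $q_N$ by $\hat q_N$ changes it by $O(1/N)$. Since $\|\hat q_N\|_\infty\le\delta_N+C\rho_N$, we conclude that
\begin{equation}\label{e:key}
\sum_k\|g_k\|+\delta_N\sum_j\|\bar\lambda_j\|\le\delta_N\|p_N\|_{L^1}+C\rho_N .
\end{equation}

\step3 By Theorem \ref{t:conv}(i) and compactness, pass to a subsequence along which $(x_N,u_N)$ and $(x_N,\hat u_N)$ converge weakly to a feasible pair $(x,u)$. We may also assume that $\alpha_N,\nu_N,\mu_N$ converge and, by Helly's theorem, that $p_N\to\lambda$ in $L^1$.

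By \eqref{e:map} and \eqref{e:stat}, $\lambda_N=M_np_N-N\sum_kg_kb_k$, where $M_np=N\sum_kb_k\int_0^1pb_k$ is the Durrmeyer operator. The $M_n$ are contractions of $L^1$ that converge strongly to the identity \cite{derr}. By \eqref{e:key}, $\sum_k\|g_k\|\to0$. Hence $\lambda_N\to\lambda$ in $L^1$. For $\Phi$ as in \eqref{e:rep}, the same facts give
\begin{equation}\label{e:lim}
\sum_j\bar\lambda_j\cdot\Phi(t_j,x_N(t_j),u_N(t_j))=\int_0^1p_N\cdot\Phi_N+o(1)\longrightarrow\int_0^1\lambda\cdot\Phi(t,x,u),
\end{equation}
because $\Phi_N\to\Phi(t,x,u)$ weakly$^*$.

\step4 Let $v:[0,1]\to U$ be Lipschitz, and use stationarity in the direction from $\bar u_k$ to $v(t_k)$. Convexity of $F$, and \eqref{e:lim} with $\Phi=f(x,v(t))-f(x,u)$, give
\[
\alpha\limsup\int_0^1F(x,\hat u_N)+\int_0^1\lambda\cdot f(x,u)\le\int_0^1\mathcal H(x,v,\lambda).
\]
By mollification this holds for every measurable $v:[0,1]\to U$. By lower semicontinuity, $u$ minimizes $\int_0^1\mathcal H(x,\cdot,\lambda)$, which is equivalent to the first condition in \eqref{e:min}. The second is the limit of \eqref{e:comp}.

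If $\alpha>0$, the choice $v=u$ also shows that $\int F(x,\hat u_N)\to\int F(x,u)$. For Lipschitz $\phi$ and real $\sigma$, lower semicontinuity gives $\int F(x+\sigma\phi,u)\le\liminf\int F(x+\sigma\phi,\hat u_N)$. Expanding in $\sigma$ and letting $\sigma\to0$ from both sides yields
\begin{equation}\label{e:Fx}
\alpha_N\int_0^1F_x(x,\hat u_N)\cdot\phi\longrightarrow\alpha\int_0^1F_x(x,u)\cdot\phi .
\end{equation}
If $\alpha=0$, then \eqref{e:Fx} is immediate.

\step5 By \eqref{e:Fx}, and \eqref{e:lim} with $\Phi=f_x(x,u)\phi(t)$,
\[
\sum_ja_j\cdot\phi(t_j)\longrightarrow\int_0^1\mathcal H_x\cdot\phi\,dt+\int_{[0,1]}(h_x\phi)\cdot d\mu .
\]
Taking $\phi(t)=\int_0^t\psi$ with $\psi$ bounded identifies $\lambda$ almost everywhere with the function in \eqref{e:adj}. Taking $\phi$ constant and using \eqref{e:stat} gives the second equation in \eqref{e:adj}.

\step6 Suppose that $\alpha$, $\nu$ and $\mu$ all vanish. Then $\lambda=0$ by \eqref{e:adj} and Gronwall's inequality. Dividing \eqref{e:key} by $\delta_N$ gives $\sum_j\|\bar\lambda_j\|\to0$, which contradicts \eqref{e:norm}. This argument applies to every subsequence, so $\alpha_N+\|\nu_N\|+\|\mu_N\|$ is bounded away from zero. Dividing the multipliers by it completes the proof.
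\epf

\begin{rem}
Suppose that the stationary points are optimal, that $\delta_N$ is admissible, and that $P_\lambda$ has only one solution with an optimal pair. Then the whole sequence converges. If that solution has $\alpha>0$, the KKT multipliers scaled by $\alpha_N=1$ converge as well.
\end{rem}

The same method applies when the constraints are imposed on the coefficients. Here the first order rate needs no regularity of $u^*$.

\begin{thm}[Coefficient formulation]\label{t:coef}
Consider $Q_N(R)$ with $\delta_N\to0$.
\begin{itemize}
\item[(i)] There is $C_Q$ such that, if $\delta_N\ge C_Q/N$, the problem is feasible and the conclusions of Theorem \ref{t:conv}(ii) hold. Under (C), $|V_N-V|\le C\delta_N$.
\item[(ii)] If $N\delta_N\to\infty$, the conclusions of Theorem \ref{t:cov} hold with $\lambda_N=w^{-1}\sum_j\bar\lambda_jb_{j,N}$.
\end{itemize}
\end{thm}

\pf (i) Let $\pi_j$ be the probability measure with density $Nt_j$ on $[t_{j-1},t_j]$ and $N(1-t_j)$ on $[t_j,t_{j+1}]$. Then $w\sum_j\pi_j$ is Lebesgue measure. Take $\bar x_j=x^*(t_j)$ and $\bar u_j=\int u^*d\pi_j$. Then $\tilde d_j=\int\dot x^*d\pi_j=f(\bar x_j,\bar u_j)+O(1/N)$, so this point is feasible. Jensen's inequality gives $I_N\le V+C/N$.

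Conversely, every feasible point satisfies
\begin{equation}\label{e:tel}
\sum_{j<m}(\tilde d_j-d_j)=\frac1N\sum_{j<m}d_j-t_md_{m-1}=O(1),\qquad 1\le m\le N.
\end{equation}
Let $X_N$ be the control polygon, and let $\hat u_N$ now take the value $\bar u_j$ where $t_j$ is the nearest node. By \eqref{e:tel}, $X_N(t)=X_N(0)+\int_0^tf(X_N,\hat u_N)+O(\delta_N)$. So Theorem \ref{t:conv}(i) holds for $X_N$, with $\epsilon_N=\delta_N$.

Moreover, $\|x_N-X_N\|_\infty\le RN^{-1/2}$. Also $u_N-\hat u_N\to0$ weakly$^*$, since $\int\phi\,b_{j,N}=w(\phi(t_j)+o(1))$ uniformly in $j$ for continuous $\phi$. The proofs of Theorem \ref{t:conv}(ii) and (iii) now apply.

(ii) Use the scaling \eqref{e:norm}. Define $a_j$ and $p_N$ as before, with derivatives evaluated at $(\bar x_j,\bar u_j)$. Then \eqref{e:stat} holds with
\[
g_k=N^{-1}p_N(t_k)-(1-t_k)\bar\lambda_k-t_{k+1}\bar\lambda_{k+1}.
\]
Put $\bar f_j=f(\bar x_j,\bar u_j)$, which has norm at most $R-1$, and $v_j=t_j\bar u_{j-1}+(1-t_j)\bar u_j\in U$. By (A),
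\[
t_j\bar f_{j-1}+(1-t_j)\bar f_j=f(\bar x_j,v_j)+O(1/N),\qquad w\sum_j\big[F(\bar x_j,v_j)-F(\bar x_j,\bar u_j)\big]\le C/N.
\]
Stationarity towards $(v_j)$ and convexity of $F$ therefore give $\sum_j\bar\lambda_j\cdot(f(\bar x_j,v_j)-\bar f_j)\ge-C/N$. Hence
\[
\sum_k\|g_k\|\le\sum_kg_k\cdot(\bar f_k-d_k)\le\frac1N\sum_{k<N}p_N(t_k)\cdot(\bar f_k-d_k)-\sum_j\bar\lambda_j\cdot r_j+\frac CN .
\]
By \eqref{e:tel} and summation by parts, we may replace $\bar f_k-d_k$ by $r_k=\bar f_k-\tilde d_k$ on the right, with an error $O(1/N)$. This proves \eqref{e:key} with $\rho_N=1/N$.

Next let $\xi_j=\bar\lambda_j-wp_N(t_j)$. Then $\sum_j\|\xi_j\|\le C$ and
\[
(1-t_k)\xi_k+t_{k+1}\xi_{k+1}=-g_k+wt_{k+1}a_{k+1}.
\]
So the numbers $(1-t_k)\|\xi_k\|-t_{k+1}\|\xi_{k+1}\|$ have absolute sum tending to zero. Multiplying them by $1-2t_k$ and summing gives $\sum_j(1-2t_j)^2\|\xi_j\|\to0$.

Thus, for each $\gamma>0$, the sum of $\|\xi_j\|$ over $|t_j-\frac12|>\gamma$ tends to zero. By \eqref{e:key}, $\sum_j\|\bar\lambda_j\|\le\|p_N\|_{L^1}+o(1)$. The remaining nodes therefore carry a mass $\sum\|\bar\lambda_j\|\le C\gamma+o(1)$. Letting $\gamma\to0$, we obtain $\sum_j\|\xi_j\|\to0$.

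Pass to a subsequence as in Step (3) of the previous proof. The last limit gives \eqref{e:lim} with $\Phi$ evaluated at $(t_j,\bar x_j,\bar u_j)$. It also gives $\|\lambda_N-B_Np_N\|_{L^1}\to0$. Chebyshev's inequality, applied to each jump of $p_N$, shows that $\|B_Np_N-p_N\|_{L^1}\le CN^{-1/2}$. Hence $\lambda_N\to\lambda$ in $L^1$. Steps (4)--(6) are unchanged.
\epf

\section{Examples}\label{s:ex}

Both examples have $\dot x=1$, $x(0)=0$, $E=0$, $h=-1$ and $U=[-1,1]$, and both satisfy the hypotheses of Corollary \ref{c:rate}.

\subsection{Example 1 -- Sharpness for the optimal value}

Let $F=-x^2$, so that $V=-1/3$. The state $x_N(t)=t$ is feasible for all three discrete problems, whatever the relaxation bound. Hence
\[
V_N\le-w\sum_jt_j^2=V-\frac1{6N}.
\]
The order $1/N$ cannot be improved, even for polynomial data and solutions.

\subsection{Example 2 -- Sharpness for a bang-bang control}

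Let $F=(x-\frac12)u$, so that $u^*=\operatorname{sign}(\frac12-t)$ and $V=-1/4$. On trajectories,
\[
I(x,u)-V\ge\int_0^1|t-\tfrac12|\,|u-u^*|\,dt-|x(0)|\ge\tfrac18\|u-u^*\|_{L^1}^2-|x(0)|,
\]
so \eqref{e:grow} holds. For $P_N'(R)$ with $\delta_N=K/N$, Theorem \ref{t:conv}(iv) gives $\|u_N-u^*\|_{L^1}\le CN^{-1/2}$.

Now let $u_N$ be any polynomial of order $N$ with coefficients in $U$. Its true cost is
\[
\sum_k\frac{(k-N/2)\bar u_k}{(N+1)(N+2)}\ge V+\frac1{4(N+2)} .
\]
By \eqref{e:der}, $|u_N(t)-u_N(\frac12)|\le\frac12$ for $|t-\frac12|\le1/(6\sqrt N)$. Hence $\|u_N-u^*\|_{L^1}\ge1/(12\sqrt N)$. No method that returns a single polynomial of order $N$ with coefficients in $U$ can improve either order.

\section{Conclusions}\label{s:end}

Bounds on the Bernstein coefficients replace the convergence hypotheses of earlier work. They give consistency up to a sharp growth threshold, convergence for discontinuous controls, the optimal order $1/N$, and convergence of the exact multipliers under state constraints.

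The rates require calmness, and we do not claim that the exponent $\theta$ for $P_N(R)$ is optimal. The results on multipliers are limited to control-affine dynamics without mixed constraints, and they require a relaxation bound of larger order than $1/N$.

\appendix
\section{Proofs of Lemmas \ref{l:samp} and \ref{l:int}}\label{a:samp}

Taking inner products with unit vectors, we may assume that $p$ is scalar. For a polynomial $g$ and an integer $m\ge1$, the Abel--Plana formula \cite[Chapter 8]{olver} states that
\begin{equation}\label{e:ap}
\sum_{j=0}^mg(j)-\frac{g(0)+g(m)}2-\int_0^mg=A_0-A_m,\qquad A_m=i\int_0^\infty\frac{g(m+iy)-g(m-iy)}{\ee^{2\pi y}-1}\,dy .
\end{equation}

\noindent\textbf{Proof of Lemma \ref{l:samp}:} The argument is a quantitative form of Carlson's theorem, based on P\'olya's representation \cite{boas}. Fix $m\in\{0,\dots,N\}$ and put $\psi(s)=p((m\pm s)/N)$, with the plus sign if $m\le N/2$ and the minus sign otherwise. Then $|\psi(j)|\le M$ for integers $0\le j\le N/2$. By \eqref{e:der}, $|\psi^{(l)}(0)|\le2^lD$. Hence
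\[
\psi(s)=\frac1{2\pi i}\oint_{|z|=5/2}\ee^{sz}\gamma(z)\,dz,\qquad \gamma(z)=\sum_l\psi^{(l)}(0)z^{-l-1},
\]
and $|\gamma|\le2D$ on the contour.

The exponential is injective on $|z|<3$. Thus $K=\exp\{|z|\le5/2\}$ is a closed Jordan domain inside $\Omega=\exp\{|z|<3\}$. The function $\zeta^s$ is holomorphic in $\zeta\in\Omega$ and bounded there by $\ee^{3|s|}$. By the Bernstein--Walsh theorem \cite[Section 6.3]{ransford} and the uniform boundedness principle, there are $C$ and $\beta\in(0,1)$ with the following property: every holomorphic function on $\Omega$ bounded by $1$ is within $C\beta^n$, on $K$, of a polynomial of degree at most $n$.

Let $\sum_{j\le n}c_j\zeta^j$ approximate $\zeta^s$ on $K$ within $C\beta^n\ee^{3|s|}$. The set $K$ contains the disc $|\zeta-1|\le1/2$. Cauchy's estimates at $1$ therefore give $\sum_j|c_j|\le C4^n\ee^{3|s|}$. Substituting $\zeta=\ee^z$ in the integral gives $|\psi(s)-\sum_jc_j\psi(j)|\le C\beta^n\ee^{3|s|}D$. So, for $n\le N/2$ and all complex $s$,
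\[
|\psi(s)|\le C\ee^{3|s|}(4^nM+\beta^nD).
\]
Take $n=\lfloor\frac12\log(D/M)\rfloor\le N/2$ and $\theta=\min\{1-\log2,\frac12\log(1/\beta)\}$. Then $|\psi(s)|\le C\ee^{3|s|}M^\theta D^{1-\theta}$.

For $|s|\le1/2$ this bounds $\|p\|_\infty$. It also gives $|A_m|\le CM^\theta D^{1-\theta}$ in \eqref{e:ap} with $g(s)=p(s/N)$: use $3<2\pi$ for $y\ge1$, and Cauchy's estimate for $\psi'$ when $y\le1$. The bound on the integrals follows.
\epf

\noindent\textbf{Proof of Lemma \ref{l:int}:} Apply \eqref{e:ap} with $m=N$ to $g(s)=p(s/N)b_{k,N}(s/N)$, which vanishes at $0$ and $N$. For $y>0$,
\[
|p(\pm iy/N)|\le|p|_N(1+2y/N)^N\le|p|_N\ee^{2y},\qquad |b_{k,N}(\pm iy/N)|\le y^k\ee^y/k!\,.
\]
Since $(\ee^{2\pi y}-1)^{-1}\le(1+1/y)\ee^{-6y}$,
\[
|A_0|\le\frac{2|p|_N}{k!}\int_0^\infty(y^k+y^{k-1})\ee^{-3y}dy\le4\cdot3^{-k}|p|_N .
\]
By symmetry, $|A_N|\le4\cdot3^{-(N-k)}|p|_N$.
\epf

\section{Proof of Lemma \ref{l:calm}}\label{a:calm}

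Suppose that (C) fails. For each positive integer $\kappa$, the functional $I+\kappa\viol$ attains a minimum below $V$ at some trajectory $(x_\kappa,u_\kappa)$. Its violation $\sigma_\kappa$ satisfies $0<\sigma_\kappa\le C/\kappa$. A subsequence converges weakly to an optimal pair, so eventually $\|x_\kappa(0)\|<c$.

Treat $\sigma$ as a constant state. Then $(x_\kappa,\sigma_\kappa,u_\kappa)$ is a strong local minimizer of $I+\kappa\sigma$ subject to the dynamics, $\pm e_i\le\sigma$ and $h_i(x(t))\le\sigma$. The maximum principle \cite[Chapter 9]{vinter} provides nontrivial multipliers satisfying \eqref{e:adj} and \eqref{e:min}, with $h-\sigma_\kappa\mathbf1$ in place of $h$. Since $\sigma_\kappa>0$, at most one constraint of each pair $\pm e_i\le\sigma$ is active. The adjoint equation for $\sigma$ thus reads
\[
\kappa\alpha_\kappa=\sum_i|\nu_{\kappa,i}|+\|\mu_\kappa\|.
\]
By nontriviality we may scale both sides to $1$. The costates are then uniformly bounded and have uniformly bounded variation. Along a subsequence they converge in $L^1$, while $\nu_\kappa$ converges and $\mu_\kappa$ converges weakly$^*$. Since $f$ is affine in $u$ and $\alpha_\kappa\to0$, we can pass to the limit in \eqref{e:adj} and in the integrated form of \eqref{e:min}. After rescaling, this gives a solution of $P_\lambda$ with an optimal pair and $\alpha=0$, a contradiction.
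\epf

\end{document}
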